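# Ordering Cones That Force Hölder Regularity and Well-Posedness Rates in Full-Rank Quasiconvex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Convex functions are locally Lipschitz, while a quasiconvex function can be made arbitrarily irregular by an increasing change of scale. We show that, for finite-dimensional $C$-quasiconvex functions of full rank, such irregularity occurs only when the ordering cone $C$ has a half-line as a direct factor. The rank is defined through level sets, and neither differentiability nor continuity is assumed. For every other closed convex pointed cone with nonempty interior, near a point of full rank the function is Hölder continuous and Hölder open with every exponent below one. The exponent one can fail. Consequently, for these cones, a problem whose objective has full rank on a compact feasible set, uniformly convex of power type $p$, is well-posed in the extended sense with every Hölder rate below $1/p$. The proofs rest on a nonseparable counterpart of the Debreu–Koopmans continuity theorem.

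**Keywords** Vector optimization · Quasiconvexity · Automatic continuity · Well-posedness · Stability

## 1 Introduction

An optimization problem is called well-posed when its approximate solutions are close to exact ones, or when its solutions move little if the data move little (see Ref. [1]). Zolezzi's extended well-posedness (Ref. [2]) asks for both properties at once, and Huang carried it over to vector problems (Ref. [3]). Crespi, Papalia and Rocca (Ref. [4]) allowed the feasible set to vary as well. Building on the convex theory of Ref. [5], they proved stability and well-posedness for finite-dimensional problems with a continuous $C$-quasiconvex objective, under boundedness assumptions.

Two features of the convex theory are missing from these results. First, as noted in Remark 3.2 of Ref. [4], a convex objective is automatically continuous, whereas continuity of a quasiconvex one has to be assumed. Second, convexity gives rates: convex functions are locally Lipschitz, and convex inequalities with a Slater point have linear error bounds on bounded sets (Ref. [6]). Hölder estimates for nonconvex vector problems usually take Lipschitz and growth conditions as hypotheses (see e.g. Ref. [7]).

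For the Pareto cone some such hypotheses are unavoidable. One may compose a component of the objective with any increasing bijection. This preserves quasiconvexity and the solutions, and it can destroy any rate. The same device works whenever $C$ splits off a half-line.

Our main result says that, for functions of full rank, this is the only obstruction. Suppose that $C$ does not split off a half-line, and that $f$ is $C$-quasiconvex and has full rank at $\bar x$. Then, for every $\alpha\in(0,1)$, there are $c,K>0$ such that

$$B\big(f(x),c\,r^{1/\alpha}\big)\subseteq f\big(B(x,r)\big)\subseteq B\big(f(x),K r^{\alpha}\big) \tag{1}$$

for all $x$ near $\bar x$ and all small $r$ (Theorem 3.2). Full rank is a transversality condition on level sets at the single point $\bar x$. It does not presuppose continuity. The theorem covers the Lorentz cones of dimension at least three, the semidefinite cones of order at least two, and all indecomposable polyhedral cones of dimension at least two. It extends to every cone of dimension at least two, including the Pareto cone, if all linear scalarizations of $f$ with weights in the dual cone are quasiconvex. Both inclusions can fail for $\alpha=1$ (Example 3.1).

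When $f$ has full rank on a compact convex feasible set, (1) gives quantitative forms of the results of Ref. [4]. Level sets with a Slater point are stable at an almost linear rate. If the feasible set is a ball, the problem is well-posed in the extended sense with every Hölder exponent below $1/2$. The perturbed problems need not be continuous or quasiconvex. The existence of such rates characterizes the cones that do not split (Corollary 4.1).

Full rank is a real restriction: it requires at least as many variables as objectives, and it places the solutions on the boundary of the feasible set. For Hölder continuity alone, Theorem 3.3 gives cases in which rank two is enough.

The closest earlier result is due to Debreu and Koopmans (Ref. [8]). If $g(x)+h(y)$ is quasiconvex on a product of open convex sets and $g,h$ are nonconstant, then both are continuous and one is convex. Refinements and extensions, which also require separate variables, are in Refs. [9, 10]. Theorem 3.1 below replaces separate variables by transversal level sets. In particular, if $g$, $h$ and $g+h$ are quasiconvex and pairwise transversal at a point, then near that point they are Hölder continuous with every exponent below one. We know of no earlier result of this kind.

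Our condition on the cone also appears in the theorem of Noll and Schäffer on the affinity of order isomorphisms (Ref. [11]). The use of local monotonicity to study quasiconvex functions goes back to Crouzeix (Ref. [12]). The passage from doubling to power estimates is standard for quasisymmetric maps (Ref. [13]).

Section 2 contains the definitions, Sect. 3 the regularity theorems, and Sect. 4 the applications to stability and well-posedness.

## 2 Preliminaries

Let $D\subseteq\mathbb R^m$ be open and convex, let $f:D\to\mathbb R^l$ and let $X\subseteq D$. Throughout, $C\subseteq\mathbb R^l$ is a closed convex pointed cone and $e\in\operatorname{int}C$ is fixed. We write $y\le_C y'$ when $y'-y\in C$. The closed Euclidean ball with center $x$ and radius $r$ is $B(x,r)$, and $B=B(0,1)$. We consider the problem

$$\mathrm{VP}(f,X)\qquad C\text{-}\min f(x),\quad x\in X.$$

A point $x\in X$ belongs to $\mathrm{Eff}(f,X)$ when $z\in X$ and $f(z)\le_C f(x)$ imply $f(z)=f(x)$. For $\varepsilon\ge0$ we put

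$$\mathrm{WEff}_\varepsilon(f,X)=\{x\in X:(f(X)-f(x))\cap(-\varepsilon e-\operatorname{int}C)=\emptyset\},$$

and $\mathrm{WEff}=\mathrm{WEff}_0$. The level sets are $\mathrm{Lev}(f,y,X)=\{x\in X:f(x)\le_C y\}$.

Let $C^+$ be the dual cone and let $\Lambda=\{\lambda\in C^+:\langle\lambda,e\rangle=1\}$. This set is compact and convex. We denote by $E$ the set of its extreme points, which spans $\mathbb R^l$. We write $f_\lambda=\langle\lambda,f\rangle$.

**Definition 2.1** (Refs. [14, 15]) The function $f$ is:

(i) *$C$-quasiconvex* if $\mathrm{Lev}(f,y,D)$ is convex for every $y\in\mathbb R^l$;

(ii) *$*$-quasiconvex* if $f_\lambda$ is quasiconvex for every $\lambda\in\Lambda$.

**Proposition 2.1** (Ref. [16]) *The function $f$ is $C$-quasiconvex if and only if $f_\lambda$ is quasiconvex for every $\lambda\in E$.*

**Definition 2.2** The cone $C$ *splits* if some linear isomorphism maps it onto $\mathbb R_+\times C'$, where $C'$ is a cone in $\mathbb R^{l-1}$.

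**Proposition 2.2** *Suppose that $C$ does not split. Then every $\lambda\in E$ belongs to a set $\{\lambda_1,\dots,\lambda_N\}\subseteq E$, $N\ge3$, such that $\sum c_i\lambda_i=0$ with all $c_i\neq0$, and any $N-1$ of the $\lambda_i$ are linearly independent.*

*Proof* If $\lambda$ is not in the span of $E\setminus\{\lambda\}$, choose $v$ with $\langle\lambda,v\rangle=1$ and $\langle\mu,v\rangle=0$ for all other $\mu\in E$. Then $y\in C$ if and only if $\langle\lambda,y\rangle\ge0$ and $y-\langle\lambda,y\rangle v\in C$. Thus $C=\mathbb R_+v\oplus(C\cap\lambda^\perp)$ splits.

Hence $\lambda$ is in that span, and we adjoin to $\lambda$ a minimal subset of $E\setminus\{\lambda\}$ whose span contains it. We have $N\ge3$ because distinct points of $\Lambda$ are not proportional. □

We next define rank without derivatives. For $g:D\to\mathbb R$ put

$$g^*(x)=\lim_{r\to0^+}\sup_{B(x,r)}g,\qquad g_*(x)=\lim_{r\to0^+}\inf_{B(x,r)}g.$$

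**Definition 2.3** Fix $\bar x\in D$.

(i) The *ascent cone* of a quasiconvex function $g$ at $\bar x$ is
$$A(g)=\{d\in\mathbb R^m: g^*(\bar x-td)<g_*(\bar x)\text{ for all small }t>0\}.$$

(ii) Quasiconvex functions $g_1,\dots,g_k$ are *independent* at $\bar x$ if $\sigma_1A(g_1)\cap\dots\cap\sigma_kA(g_k)\ne\emptyset$ for every choice of signs $\sigma_i=\pm1$.

(iii) A $C$-quasiconvex function $f$ has *full rank* at $\bar x$ if $f_{\lambda_1},\dots,f_{\lambda_k}$ are independent at $\bar x$ whenever $\lambda_1,\dots,\lambda_k\in E$ are linearly independent.

For continuous $g$, the inequality in (i) is just $g(\bar x-td)<g(\bar x)$. If $g$ is differentiable at $\bar x$, then $A(g)$ contains every $d$ with $\langle\nabla g(\bar x),d\rangle>0$. So linearly independent gradients give independence, and a surjective derivative at $\bar x$ gives full rank. Unlike the gradient, $A(g)$ is unchanged when $g$ is composed with an increasing bijection of $\mathbb R$.

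We say that $g$ is *nondecreasing along $w$ in $V$* if $g(x)\le g(x+sw)$ whenever $s\ge0$ and $x,x+sw\in V$.

**Lemma 2.1** *Let $g$ be quasiconvex on $D$.*

(i) *The function $g$ is locally bounded above, and $A(g)$ is an open convex cone, possibly empty, which does not contain $0$.*

(ii) *If $g^*(\bar x-td)<g_*(\bar x)$ for some $t>0$, then in some ball about $\bar x$ the function $g$ is nondecreasing along all directions close to $d$.*

(iii) *If $Q\subseteq A(g)$ is compact, then in some ball about $\bar x$ the function $g$ is nondecreasing along all directions in a neighborhood of $Q$.*

*Proof* (i) On a simplex, $g$ is at most its largest value at a vertex. The set $S=\{z\in D:g^*(z)<g_*(\bar x)\}$ is open and convex, and $\bar x\notin S$. If $\bar x\notin\operatorname{cl}S$, then $A(g)=\emptyset$. Otherwise $A(g)=\bigcup_{t>0}t(\bar x-S)$.

(ii) Choose $\delta>0$ such that $g(z)<g(y)$ for all $z\in B(\bar x-td,2\delta)$ and $y\in B(\bar x,\delta)$. These balls are disjoint, so $t\|d\|>3\delta$. Let $\|w-d\|\le\delta/t$, and let $x$ and $y=x+sw$, $s\ge0$, lie in $B(\bar x,\delta)$. Then $s\|w\|\le2\delta<t\|w\|$, so $x$ lies between $y-tw$ and $y$. Since $g(y-tw)<g(y)$, quasiconvexity gives $g(x)\le g(y)$.

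(iii) This follows from (ii) by compactness. □

## 3 Regularity of Quasiconvex Vector Functions

**Definition 3.1** A quasiconvex function $g$ is *regular* at $\bar x$ if, for every compact $Q\subseteq A(g)$, there is a ball $V$ about $\bar x$ with the following property. For every $\alpha\in(0,1)$ there are $c,K>0$ such that

$$|g(x)-g(y)|\le K\|x-y\|^\alpha,\qquad g(x+rd)-g(x)\ge c\,r^{1/\alpha} \tag{2}$$

whenever $d\in Q$, $r>0$ and $x,y,x+rd\in V$.

Let $\operatorname{osc}(g,x,r)$ be the oscillation of $g$ on $B(x,r)$. The next lemma is the core of the paper. A convex level curve has bounded total turning, so it is almost straight at all but boundedly many scales. At the straight scales, convexity of the neighboring level curves forces the oscillation to grow linearly.

**Lemma 3.1** *Let $g,h$ be quasiconvex and independent at $\bar x$. Assume that, for some $M\ge1$, all $x$ near $\bar x$ and all small $r$,*

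$$\operatorname{osc}(g,x,r)\le M\operatorname{osc}(h,x,Mr),\qquad \operatorname{osc}(h,x,r)\le M\operatorname{osc}(g,x,Mr). \tag{3}$$

*Then $g$ and $h$ are regular at $\bar x$.*

*Proof* All points below lie in a sufficiently small ball about $\bar x$, and all radii are sufficiently small. The symbols $\lesssim$ and $\approx$ denote inequalities and two-sided inequalities up to positive constants independent of the points and radii. The functions $g,h$ are bounded near $\bar x$, by Lemma 2.1(i) and because their ascent cones are nonempty. Put

$$\omega(x,r)=\operatorname{osc}(g,x,r)+\operatorname{osc}(h,x,r).$$

Choose $u\in A(g)\cap A(h)$ and $v\in A(g)\cap(-A(h))$. Put $a=u+v\in A(g)$ and $b=u-v\in A(h)$. By Lemma 2.1 there is $\kappa>0$ such that, near $\bar x$:

- $g$ is nondecreasing along all directions within distance $\kappa$ of $a$, $2u$ or $2v$;
- $h$ is nondecreasing along all directions within distance $\kappa$ of $b$, $2u$ or $-2v$.

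*Step 1: doubling.* Let $L=\max\{\|a\|,\|b\|\}$ and

$$\Omega(x,r)=g(x+ra)-g(x-ra)+h(x+rb)-h(x-rb).$$

This quantity is nondecreasing in $r$, and $\omega(x,\kappa r)\le\Omega(x,r)\le\omega(x,Lr)$.

Since $a+b=2u$ and $b-a=-2v$, every $y\in B(x\pm ra,\kappa r)$ satisfies $h(x-rb)\le h(y)\le h(x+rb)$. Likewise, every $y\in B(x\pm rb,\kappa r)$ satisfies $g(x-ra)\le g(y)\le g(x+ra)$. By (3),

$$\operatorname{osc}(g,x\pm ra,\kappa r/M)\le M\Omega(x,r),\qquad \operatorname{osc}(h,x\pm rb,\kappa r/M)\le M\Omega(x,r).$$

Hence $\Omega\big(x,(1+\kappa/(ML))r\big)\le(1+4M)\Omega(x,r)$. A fixed number of iterations gives

$$\omega(x,2r)\lesssim\omega(x,r). \tag{4}$$

Together with (3), this yields $\operatorname{osc}(g,x,r)\approx\operatorname{osc}(h,x,r)\approx\omega(x,r)$.

*Step 2: increments.* Let $Q\subseteq A(g)$ be compact. By Lemma 2.1(iii) there is $\kappa'>0$ such that, for $d\in Q$, the values of $g$ on $B(x+rd/2,\kappa'r)$ lie between $g(x)$ and $g(x+rd)$. Step 1 therefore gives

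$$g(x+rd)-g(x)\approx\omega(x,r)\approx\omega(x+rd,r),\qquad d\in Q. \tag{5}$$

The constants and the neighborhood depend on $Q$. The same holds for $h$ and compact subsets of $A(h)$.

Put $I(r)=g(x+ra)-g(x)$. By (5), $I(2r)-I(r)\approx I(r)$, so $I(2r)\ge(1+c_0)I(r)$ with a fixed $c_0>0$. From this and (4) we obtain $\beta,\gamma>0$ such that

$$(R/r)^\gamma\,\omega(x,r)\lesssim\omega(x,R)\lesssim(R/r)^\beta\,\omega(x,r),\qquad r\le R. \tag{6}$$

In particular, $g$ and $h$ are continuous near $\bar x$. Since $A(g)\neq\emptyset$, the function $g$ is not constant on any ball about $\bar x$. By (6), $\omega$ is then positive, and by (5), $g$ is strictly increasing along $a$.

We now fix a small $r_0>0$ and consider $x\in B(\bar x,r_0/2)$. For these points, $\omega(x,r_0)$ is bounded and bounded away from zero.

*Step 3: level curves.* The function $g$ is nondecreasing along $a+b$ and $a-b$. Therefore, for $|\tau|\le r_0$ and $0\le s\le r_0$, the equation

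$$g\big(x+sb+\varphi_\tau(s)a\big)=g(x+\tau a)$$

defines a 1-Lipschitz function $\varphi_\tau$ with $\varphi_\tau(0)=\tau$. It is strictly increasing in $\tau$. It is concave in $s$, because $g$ is quasiconvex. Hence the slope $p(s)=\varphi_0(s)/s$ is nonincreasing, with values in $[-1,1]$.

Put $y(s)=x+sb+\varphi_0(s)a$. The chords of this curve have directions $b+\sigma a$ with $|\sigma|\le1$. These form the segment $[-2v,2u]\subseteq A(h)$. Let $n\ge2$ be an integer and let $n\rho\le r_0$. We apply (5) to the increment of $h$ from $x$ to $y(n\rho)$, and to its $n$ consecutive parts. This gives

$$\omega(x,n\rho)\approx\sum_{k=1}^n\omega(y(k\rho),\rho). \tag{7}$$

Here and in the rest of this step, the constants do not depend on $n$.

Consider the widths $w_+=\varphi_\rho-\varphi_0$ and $w_-=\varphi_0-\varphi_{-\rho}$. The increment of $g$ between two of its level curves does not depend on $s$. So (5) gives

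$$\omega(y(s),w_\pm(s))\approx\omega(x,\rho). \tag{8}$$

Fix an integer $q\ge2$ with $q\gamma>\beta$, and suppose that $R=n^q\rho\le r_0$. If $w_-(R)>R/n$, then (8), (6) and (5) give

$$\omega(x,\rho)\gtrsim\omega(y(R),R/n)\gtrsim n^{-\beta}\omega(x,R)\gtrsim n^{q\gamma-\beta}\omega(x,\rho).$$

This is impossible for $n\ge n_0$, where $n_0$ is independent of $x$ and $\rho$. We take $n\ge n_0$ from now on. Thus

$$\varphi_{-\rho}(R)\ge Rp(R)-R/n,\qquad \varphi_\rho(R)\ge Rp(R).$$

By concavity, $\varphi_{\pm\rho}(s)\ge\pm(1-s/R)\rho+(s/R)\varphi_{\pm\rho}(R)$ on $[0,R]$. For $\rho\le s\le n\rho$ we also have $\varphi_0(s)\le sp(\rho)$ and $s/R\le1/2$. Hence

$$w_+(s)\ge\rho/2-s\,\big(p(\rho)-p(R)\big),\qquad w_-(s)\le\rho+s/n+s\,\big(p(\rho)-p(R)\big).$$

Suppose now that

$$p(\rho)-p(n^q\rho)\le\frac1{4n}. \tag{9}$$

Then $w_+(s)\ge\rho/4$ and $w_-(s)\le3\rho$ on $[\rho,n\rho]$. By (4) and (8), the first bound gives $\omega(y(s),\rho)\lesssim\omega(x,\rho)$, and the second gives the opposite inequality. Inserting this in (7), we obtain a constant $K_0\ge1$, independent of $n$, $x$ and $\rho$, such that

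$$\frac n{K_0}\le\frac{\omega(x,n\rho)}{\omega(x,\rho)}\le K_0n. \tag{10}$$

*Step 4: counting scales.* Let $\rho_k=r_0n^{-k}$. Since $p$ is monotone with values in $[-1,1]$,

$$\sum_{k\ge q}\big(p(\rho_k)-p(\rho_{k-q})\big)\le2q.$$

So (9), and hence (10), holds with $\rho=\rho_k$ for all but at most $q+8qn$ indices $k\ge1$. For the exceptional indices, the ratio in (10) lies between $1$ and a constant multiple of $n^\beta$. Multiplying the ratios, we find $c_n,K_n>0$, independent of $x$ and $k$, such that

$$c_n(K_0n)^{-k}\le\omega(x,\rho_k)\le K_n(K_0/n)^k.$$

Given $\alpha\in(0,1)$, choose $n$ with $K_0\le n^{1-\alpha}$. Since $2-\alpha\le1/\alpha$, we get

$$c\,r^{1/\alpha}\le\omega(x,r)\le Kr^\alpha,\qquad x\in B(\bar x,r_0/2),\quad 0<r\le r_0.$$

Together with (5), this proves (2) for $g$ and $h$. □

Condition (3) is automatic as soon as linear combinations are quasiconvex too.

**Theorem 3.1** (i) *Let $g_1,\dots,g_N$, $N\ge3$, be quasiconvex on $D$, with $\sum c_ig_i=0$ and all $c_i\ne0$. If any $N-1$ of them are independent at $\bar x$, then all of them are regular at $\bar x$.*

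(ii) *Let all nonnegative linear combinations of $g$ and $h$ be quasiconvex on $D$. If $g,h$ are independent at $\bar x$, then both are regular at $\bar x$.*

*Proof* (i) Fix $i\ne j$. Since $N\ge3$, the functions $g_i,g_j$ are independent. Choose

$$d\in\bigcap_{k\ne i}(\operatorname{sign}c_k)A(g_k).$$

Near $\bar x$, each $c_kg_k$ with $k\neq i$ is nondecreasing along all directions within some distance $1/L$ of $d$. Let $\Delta$ denote the increment from $x-Lrd$ to $x+Lrd$. Then

$$|c_j|\operatorname{osc}(g_j,x,r)\le c_j\Delta g_j\le\sum_{k\ne i}c_k\Delta g_k=-c_i\Delta g_i\le|c_i|\operatorname{osc}(g_i,x,L\|d\|r).$$

Exchanging $i$ and $j$ gives (3), and Lemma 3.1 applies.

(ii) Choose $d\in A(g)\cap(-A(h))$ and $t>0$ with $g^*(\bar x-td)<g_*(\bar x)$. The numbers $h^*(\bar x-td)$ and $h_*(\bar x)$ are finite. So the same strict inequality holds for $g+sh$ with a small $s>0$. By Lemma 2.1(ii), $g+sh$ is nondecreasing along $d$ near $\bar x$. With $\Delta$ as above and $L$ large,

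$$s\operatorname{osc}(h,x,r)\le-s\Delta h\le\Delta g\le\operatorname{osc}(g,x,L\|d\|r).$$

By symmetry (3) holds, and Lemma 3.1 applies. □

We can now prove the main result.

**Theorem 3.2** *Let $f:D\to\mathbb R^l$ satisfy one of the following assumptions:*

(a) *$f$ is $C$-quasiconvex and $C$ does not split;*

(b) *$f$ is $*$-quasiconvex and $l\ge2$.*

*If $f$ has full rank at $\bar x$, then there is $r_0>0$ with the following property. For every $\alpha\in(0,1)$ there are $c,K>0$ such that* (1) *holds for all $x\in B(\bar x,r_0)$ and $0\le r\le r_0$.*

*Proof* Choose a basis $\lambda_1,\dots,\lambda_l$ of $\mathbb R^l$ in $E$, and put $g_j=f_{\lambda_j}$. Each $g_j$ is regular at $\bar x$. In case (a) this follows from Propositions 2.1 and 2.2 and Theorem 3.1(i). In case (b) it follows from Theorem 3.1(ii). This proves the second inclusion in (1).

For each $\sigma\in\{-1,1\}^l$ choose a unit vector $d_\sigma\in\bigcap_j\sigma_jA(g_j)$. Define $\Phi:[-1,1]^l\to B$ by

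$$\Phi(z)=\sum_\sigma\Big(\prod_{j=1}^l\frac{1+\sigma_jz_j}2\Big)d_\sigma .$$

Since $A(g_j)$ is convex, $\Phi$ maps the face $z_j=\pm1$ onto a compact subset of $\pm A(g_j)$. For $x$ near $\bar x$ and small $r$, put

$$G_j(z)=g_j(x+r\Phi(z))-g_j(x).$$

These functions are continuous. By (2), $\pm G_j\ge c\,r^{1/\alpha}$ on the face $z_j=\pm1$.

The Poincaré–Miranda theorem (Ref. [17]) states that a continuous map $[-1,1]^l\to\mathbb R^l$ has a zero if, for each $j$, its $j$th component is nonpositive on $z_j=-1$ and nonnegative on $z_j=1$. Applied to translates of $(G_1,\dots,G_l)$, it shows that this map takes every value in $[-c\,r^{1/\alpha},c\,r^{1/\alpha}]^l$. As the $\lambda_j$ form a basis, the first inclusion in (1) follows, with a different constant $c$. □

For Hölder continuity alone, less than full rank is needed.

**Theorem 3.3** (i) *Let $f$ be $*$-quasiconvex, and let $f_\lambda,f_\mu$ be independent at $\bar x$ for some $\lambda,\mu\in\Lambda$. Then, on some ball about $\bar x$, the function $f$ is Hölder continuous with every exponent $\alpha\in(0,1)$.*

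(ii) *Let $f$ be $C$-quasiconvex and differentiable at $\bar x$. Let $\lambda_1,\dots,\lambda_N\in E$ span $\mathbb R^l$, each being a linear combination of the others. If the gradients $\nabla f_{\lambda_i}(\bar x)$ are pairwise linearly independent, then for every $\alpha\in(0,1)$ there is a ball about $\bar x$ on which $f$ is $\alpha$-Hölder.*

*Proof* (i) Put $g=f_\lambda$ and $h=f_\mu$. They are regular by Theorem 3.1(ii). Let $k=f_\nu$ with $\nu\in\Lambda$, and choose $d\in A(g)\cap(-A(h))$.

We first show that $k_*(\bar x)>-\infty$. There are $t>0$, a ball $P$ about $\bar x-td$, and numbers $c<g_*(\bar x)$ and $M$ such that $g\le c$ and $k\le M$ on $P$. Choose $w$ strictly between $\bar x$ and $\bar x-td$ with $g(w)>c$. Suppose that $x^n\to\bar x$ and $k(x^n)\to-\infty$. For large $n$, the point $w$ lies between $x^n$ and a point of $P$. Quasiconvexity of $g+sk$ then gives $g(w)+sk(w)\le c+sM$ for every $s>0$. Letting $s\to0$ gives a contradiction.

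Now Lemma 2.1(ii) applies to $g+sk$ and $h+sk$ for a small $s>0$. Near $\bar x$, along every direction close to $d$, the first is nondecreasing and the second is nonincreasing. So increments in these directions satisfy

$$-\Delta g\le s\Delta k\le-\Delta h.$$

For a large fixed $L$, any two points $x,y$ near $\bar x$ are joined to $x+L\|x-y\|d$ by segments with such directions. Hence $k$ inherits the Hölder estimates of $g$ and $h$. It remains to let $\nu$ run through a basis.

(ii) Put $g_i=f_{\lambda_i}$, $u_i=\nabla g_i(\bar x)/\|\nabla g_i(\bar x)\|$ and $\omega(x,r)=\max_i\operatorname{osc}(g_i,x,r)$. Choose $v_i\perp u_i$ with $|\langle u_j,v_i\rangle|\ge5$ for all $j\ne i$, and let $L=4+\max_i\|v_i\|$. Fix an integer $n$. By Lemma 2.1(iii), in some ball about $\bar x$ each $g_j$ is nondecreasing along every $w$ with $\langle u_j,w\rangle\ge1$ and $\|w\|\le Ln$.

Let $B(x,Ln\rho)$ lie in this ball, and choose $i$ with $\omega(x,\rho)=\operatorname{osc}(g_i,x,\rho)$. Put $y_k=x+k\rho v_i$ for $k=1,\dots,n$. The values of $g_i$ on $B(x,\rho)$ lie between $g_i(y_k-2\rho u_i)$ and $g_i(y_k+2\rho u_i)$. Since $g_i$ is a linear combination of the other functions,

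$$\omega(x,\rho)\le K_1\sum_{j\ne i}\operatorname{osc}(g_j,y_k,2\rho),$$

with $K_1$ independent of $n$. For $j\ne i$, the ranges of $g_j$ on the successive balls $B(y_k,2\rho)$ are monotonically ordered. Summing over $k$, we get

$$n\,\omega(x,\rho)\le K_1N\,\omega(x,Ln\rho).$$

Choose $n$ with $K_1N/n\le(Ln)^{-\alpha}$ and iterate. □

**Remark 3.1** For the Lorentz cone with $l\ge3$, and for the semidefinite cone of order at least two, part (ii) applies whenever the derivative at $\bar x$ has rank at least two. Indeed, $E$ is then an analytic image of a connected sphere. We need $l+1$ points of $E$, any $l$ of them linearly independent, with pairwise independent gradients. Each of these finitely many conditions is the nonvanishing of a nontrivial analytic function, so they can be met together.

Quasiconvex functions are differentiable almost everywhere (Ref. [12]). Hence, for these cones, at almost every point a $C$-quasiconvex function either is Hölder continuous nearby or has a derivative of rank at most one.

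The exponent $\alpha=1$ cannot be reached in either inclusion of (1), whatever the cone.

**Example 3.1** Let $m=l\ge2$ and $\beta=\pm1$. Write $r=\|x\|$, $\tau=\log(1/r)$ and $\eta=\tau^{-1/3}$. On a small open ball about the origin define

$$f(x)=\tau^\beta(x+r\eta\,e),\qquad f(0)=0.$$

We show that this continuous function is $*$-quasiconvex.

Let $\lambda\in\Lambda$. Suppose that, on a line with unit direction $w$, the function $f_\lambda$ has a local maximum $c$ at $x\ne0$. Put $\psi(r)=r\eta-c\tau^{-\beta}$. Then $F(y)=\langle\lambda,y\rangle+\psi(\|y\|)$ has the local maximum $0$ at $x$ on this line. The number

$$\zeta=c\tau^{-\beta}/r=\langle\lambda,x\rangle/r+\eta$$

is bounded independently of $x$ and $\lambda$. For large $\tau$, differentiation gives

$$\psi'(r)=\eta+\frac\eta{3\tau}-\frac{\beta\zeta}\tau\ge\frac\eta2,\qquad r\psi''(r)\ge\frac\eta{3\tau}-\frac{2|\zeta|}\tau .$$

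Write $x/r=\chi w+\xi$ with $\xi\perp w$, and put $\sigma=\|\xi\|$. The first-order condition reads $\langle\lambda,w\rangle=-\chi\psi'(r)$. Therefore

$$\zeta=\eta-\psi'(r)+\sigma^2\psi'(r)+\langle\lambda,\xi\rangle,$$

and so $|\zeta|\le K(\sigma+\eta/\tau)$ with a uniform constant $K$. The second derivative of $F$ along the line, multiplied by $r$, is

$$(1-\sigma^2)\,r\psi''+\sigma^2\psi'\ \ge\ \frac\eta{3\tau}+\frac{\sigma^2\eta}4-\frac{2K\sigma}\tau-\frac{2K\eta}{\tau^2}\ \ge\ \frac\eta{3\tau}-\frac{4K^2}{\eta\tau^2}-\frac{2K\eta}{\tau^2}.$$

The right-hand side equals $\frac13\tau^{-4/3}-O(\tau^{-5/3})$. It is positive if the ball is small, which is a contradiction.

Thus $f_\lambda$ is quasiconvex on segments that avoid the origin, and by continuity on all segments. At the origin $A(f_\lambda)=\{d:\langle\lambda,d\rangle>0\}$, so $f$ has full rank there. Finally, $\|f(x)\|/(r\tau^\beta)\to1$ as $x\to0$. With $\alpha=1$, the second inclusion in (1) fails for $\beta=1$, and the first fails for $\beta=-1$.

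The rank assumption cannot be replaced by a topological one.

**Example 3.2** Let $H$ be a linear complement of $\mathbb Re$ in $\mathbb R^l$. Let $\psi(t)=\kappa t\exp(-1/t^2)$, $\psi(0)=0$, and let $\varphi=\psi^{-1}$. On $H\times\mathbb R$ put

$$f(x,s)=x+\varphi(s+\|x\|^2)\,e.$$

For $\lambda\in\Lambda$, the inequality $f_\lambda\le c$ is equivalent to

$$s+\|x\|^2-\psi(c-\langle\lambda,x\rangle)\le0.$$

The left-hand side is convex if $\kappa>0$ is small. So $f$ is a $*$-quasiconvex homeomorphism onto $\mathbb R^l$. However, $f(0,s)=\varphi(s)e$ is not Hölder continuous at $s=0$.

## 4 Rates of Stability and Extended Well-Posedness

In this section $X\subseteq D$ is nonempty, compact and convex, and $d_H$ is the Hausdorff distance. We use the following assumption.

(H) The function $f$ satisfies (a) or (b) of Theorem 3.2 and has full rank at every point of $X$.

Under (H), compactness gives $r_0>0$ such that, for each $\alpha\in(0,1)$, the inclusions (1) hold with uniform constants for all $x\in X$ and $r\le r_0$.

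**Definition 4.1** Let $\delta>0$, $\tilde X\subseteq D$ and $\tilde f:\tilde X\to\mathbb R^l$. The pair $(\tilde f,\tilde X)$ is a *$\delta$-perturbation* of $(f,X)$ if

$$\tilde X\subseteq X+\delta B,\qquad X\subseteq\tilde X+\delta B,\qquad \|\tilde f-f\|\le\delta\ \text{ on }\tilde X.$$

No continuity or convexity is required of $\tilde f$ and $\tilde X$. In Ref. [4] the objectives converge continuously and the closed convex feasible sets converge in the Kuratowski sense. For compact $X$, such data are eventually $\delta_n$-perturbations with $\delta_n\to0$.

Under (H), for small $\delta$, there is $\gamma=K\delta^\alpha$ such that

$$-\gamma e\le_C\tilde f(\tilde z)-f(z)\le_C\gamma e\quad\text{whenever } z\in X,\ \tilde z\in\tilde X,\ \|z-\tilde z\|\le\delta. \tag{11}$$

Here and below, $K$ may change from line to line but does not depend on the perturbation. We begin with a quantitative form of Lemma 3.1 of Ref. [4].

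**Theorem 4.1** *Assume* (H), *and let $y\in f(X)+\operatorname{int}C$. For every $\theta\in(0,1)$ there are $K,\delta_0>0$ such that*

$$\mathrm{Lev}(\tilde f,\tilde y,\tilde X)\subseteq\mathrm{Lev}(f,y,X)+K\delta^\theta B$$

*whenever $\delta\le\delta_0$, $(\tilde f,\tilde X)$ is a $\delta$-perturbation and $\|\tilde y-y\|\le\delta$.*

*Proof* Take $\alpha=\sqrt\theta$. Choose $x^0\in X$ with $y\in f(x^0)+\operatorname{int}C$. By continuity, $f\le_Cy$ on some ball $B(x^0,r_1)$.

Let $\tilde x\in\mathrm{Lev}(\tilde f,\tilde y,\tilde X)$, and choose $x\in X$ within distance $\delta$ of $\tilde x$. By (11), $f(x)\le_Cy+\varepsilon e$ with $\varepsilon=K\delta^\alpha$. By (1), there is $x'$ with $f(x')=f(x)-\varepsilon e$ and $\|x'-x\|\le\rho:=K\varepsilon^\alpha$. As in Ref. [6], we now move towards the Slater point. Put

$$x''=\frac{r_1x+\rho x^0}{r_1+\rho}=\frac{r_1x'+\rho\,\big(x^0+r_1(x-x')/\rho\big)}{r_1+\rho}.$$

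The first expression shows that $x''\in X$. The second shows, by $C$-quasiconvexity, that $f(x'')\le_Cy$. Finally,

$$\|x''-\tilde x\|\le\delta+\rho\operatorname{diam}X/r_1\le K\delta^\theta.\qquad\square$$

To obtain rates for the solutions we impose curvature on the feasible set. Recall that $X$ is *uniformly convex of power type* $p\ge2$ if, for some $\sigma>0$,

$$B\big((x+z)/2,\ \sigma\|x-z\|^p\big)\subseteq X\quad\text{for all }x,z\in X.$$

Euclidean balls have power type $2$.

**Theorem 4.2** *Assume* (H), *and let $X$ be uniformly convex of power type $p$. Then $\mathrm{WEff}(f,X)=\mathrm{Eff}(f,X)$. For every $\theta\in(0,1/p)$ there are $K,\delta_0>0$ such that every $\delta$-perturbation with $\delta\le\delta_0$ satisfies the following.*

(i) *For $0<\varepsilon\le\delta_0$,*
$$d_H\big(\mathrm{WEff}_\varepsilon(\tilde f,\tilde X),\mathrm{Eff}(f,X)\big)\le K(\varepsilon+\delta)^\theta.$$

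(ii) *If $\tilde f$ is continuous and $\tilde X$ is compact,*
$$d_H\big(\mathrm{Eff}(\tilde f,\tilde X),\mathrm{Eff}(f,X)\big)\le K\delta^\theta.$$

*Proof* Take $\alpha=\sqrt{p\theta}$. We claim that, for small $\varepsilon\ge0$,

$$x\in\mathrm{WEff}_\varepsilon(f,X),\quad z\in X,\quad f(z)\le_Cf(x)+\varepsilon e\quad\Longrightarrow\quad\|x-z\|\le K\varepsilon^{\alpha/p}. \tag{12}$$

Indeed, the midpoint $w$ of $x$ and $z$ satisfies $f(w)\le_Cf(x)+\varepsilon e$. Put $r=\min\{r_0,\sigma\|x-z\|^p\}$. By (1), there is $w'\in B(w,r)\subseteq X$ with $f(w')=f(w)-c'r^{1/\alpha}e$, where $c'=c/\|e\|$. Since $x\in\mathrm{WEff}_\varepsilon(f,X)$, we must have $c'r^{1/\alpha}\le2\varepsilon$. For small $\varepsilon$ this forces $r<r_0$, and (12) follows. The case $\varepsilon=0$ shows that weakly efficient solutions are efficient.

We shall also use the fact that, for a continuous function on a compact set, every value is $\ge_C$ the value at some efficient solution. To see this, minimize a scalarization with weight in $\operatorname{int}C^+$ over the corresponding level set.

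Let $\tilde x\in\mathrm{WEff}_\varepsilon(\tilde f,\tilde X)$, with $\varepsilon\ge0$, and choose $x\in X$ within distance $\delta$ of $\tilde x$. By (11), $x\in\mathrm{WEff}_{\varepsilon+2\gamma}(f,X)$. Choose $z\in\mathrm{Eff}(f,X)$ with $f(z)\le_Cf(x)$. By (12),

$$\|\tilde x-z\|\le\delta+K(\varepsilon+2\gamma)^{\alpha/p}\le K(\varepsilon+\delta)^\theta.$$

Conversely, let $x\in\mathrm{Eff}(f,X)$, and choose $\tilde x\in\tilde X$ within distance $\delta$ of $x$. In case (ii) there is $\tilde z\in\mathrm{Eff}(\tilde f,\tilde X)$ with $\tilde f(\tilde z)\le_C\tilde f(\tilde x)$. In case (i) there is such a point in $\mathrm{WEff}_\varepsilon(\tilde f,\tilde X)$, because the bounded function $\tilde f$ can be improved by $\varepsilon e$ only finitely many times in succession.

Choose $z\in X$ within distance $\delta$ of $\tilde z$. By (11), $f(z)\le_Cf(x)+2\gamma e$. By (12),

$$\|x-\tilde z\|\le\delta+K(2\gamma)^{\alpha/p}\le K\delta^\theta.\qquad\square$$

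Part (i) gives property (P) of Ref. [4] for the whole sequence and with a rate. Part (ii) gives a rate for the convergence of the efficient sets, as considered in Theorem 3.1(iii) of Ref. [4].

**Remark 4.1** For balls, no exponent above $1/2$ is possible. Let $f$ be the identity on $\mathbb R^l$, $l\ge2$, and let $X=B$. The solutions are the points $-\lambda/\|\lambda\|$ with $\lambda\in\Lambda$. A unit vector at distance $s$ from such a point minimizes $f_\lambda$ up to the error $\|\lambda\|s^2/2$. Hence unit vectors at distance $s$ from the solution set belong to $\mathrm{WEff}_\varepsilon(f,X)$ with $\varepsilon=O(s^2)$. We do not know whether Theorem 4.2 holds with $\theta=1/p$.

Finally, the condition on the cone is necessary as well as sufficient.

**Corollary 4.1** *The following are equivalent.*

(i) *The cone $C$ does not split.*

(ii) *Every $C$-quasiconvex function is Hölder continuous near each point at which it has full rank.*

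(iii) *For every $C$-quasiconvex function $f$ having full rank at all points of a closed ball $X$, there are $K,\theta>0$ such that $\mathrm{WEff}_\varepsilon(f,X)\subseteq\mathrm{WEff}(f,X)+K\varepsilon^\theta B$ for all small $\varepsilon>0$.*

*When these conditions hold, every exponent below $1$ is admissible in* (ii), *and every exponent below $1/2$ is admissible in* (iii).

*Proof* By Theorems 3.2 and 4.2, (i) implies (ii) and (iii) with the stated exponents.

Suppose that $C$ splits. After a linear change of coordinates in the image, $C=\mathbb R_+\times C'$. For an increasing bijection $\psi$ of $\mathbb R$, put

$$f(x)=(\psi(x_1),x_2,\dots,x_l),\qquad x\in\mathbb R^l.$$

This is a $C$-quasiconvex homeomorphism. Every $\lambda\in E$ either is a multiple of $(1,0,\dots,0)$ or has first coordinate zero. So the ascent cones of the functions $f_\lambda$, $\lambda\in E$, are the same as for the identity. Hence $f$ has full rank everywhere.

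If $\psi$ is not Hölder continuous near $0$, then (ii) fails.

Now take $\psi(t)=t\exp(-1/t^2)$, $\psi(0)=0$, and let $X$ be the unit ball centered at $(1,0,\dots,0)$. The first component of $f$ is nonnegative on $X$. So for $0<s<1$ the point $(s,0,\dots,0)$ belongs to $\mathrm{WEff}_\varepsilon(f,X)$ with $\varepsilon=\psi(s)/e_1$, where $e_1>0$ is the first coordinate of $e$. Since $f$ is open, $\mathrm{WEff}(f,X)\subseteq\partial X$, and this point has distance at least $s$ from it. As $s/\psi(s)^\theta\to\infty$ when $s\to0^+$, for every $\theta>0$, (iii) fails. □
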